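# WHEN DO FIRST HITTING TIMES REVEAL COMMUNITIES? A SHARP THRESHOLD IN THE STOCHASTIC BLOCK MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many clustering methods assume that a random walk reaches a node sooner when it starts in that node's community. We determine when this is true. Consider a stochastic block model with $n$ nodes, common expected degree $d\ge d_0>1$, and a fixed positive connectivity pattern whose second eigenvalue has modulus $\theta$. Nodes are ranked by $E\exp(-\gamma h)$, where $\gamma>0$ is fixed and $h$ is the first hitting time of $m=o(n/d)$ seeds from one community. For one seed, this is the degree-normalized personalized PageRank ranking. If $\log d$ stays below $\sqrt{2\log(1/\theta)\log(n/m)}$ by a constant factor, the ranking is asymptotically independent of the communities. In the symmetric assortative model, it is consistent if and only if $md^{k-1}\ll n\ll m(d\theta^2)^k$ for some integer $k$. Thus the constant is sharp, and success is not monotone in the degree. In the same model with $d\ge\log^5 n$, no decreasing transformation of the hitting time enlarges this range. In contrast, one late power of the unregularized transition matrix is consistent in that model whenever $d\log d\gg\log(n/m)$.

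*Key words and phrases:* Community, first hitting time, personalized PageRank, phase transition, stochastic block model.

## 1. Introduction

Random walks are a standard source of closeness measures for networks. The usual justification is that a walk lingers in the community where it starts. Jing, Li, Ying and Yu (2022) turned this idea into the symmetrized Laplacian inverse matrix (SLIM), which approximates the matrix of exponentially transformed first hitting times. They argued that it gives larger entries to pairs within a community, even in sparse networks. Their theorems concern the eigenvectors, and leave open whether the entries behave in this way. The same question underlies local clustering by personalized PageRank (Andersen, Chung and Lang (2006)), which orders the nodes by one column of the hitting-time matrix.

Existing work points in both directions. Von Luxburg, Radl and Hein (2014) showed that, in well-connected random graphs, the leading term of a mean hitting time does not depend on the starting node. Löwe and Terveer (2024) obtained limit theorems for averaged hitting times in the stochastic block model (SBM). Ottolini (2024) found that, in dense two-community models, lower-order terms do depend on the communities. Hashimoto, Sun and Jaakkola (2015) studied the exponential transformation on geometric graphs.

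For PageRank, Kloumann, Ugander and Kleinberg (2017) derived its weights from community averages in a dense SBM, and Chen, Zhang and Rohe (2020) studied degree adjustment through its population version. Avrachenkov, Kadavankandy and Litvak (2018) showed that the mean-field approximation holds for large seed sets and can fail for small ones. To our knowledge, the range of degrees in which these scores order the nodes correctly has not been determined.

In this paper, we determine that range in the symmetric SBM, for every growth rate of the degree from bounded to $o(n)$. For one seed, the answer has three features.

- The critical degree is $\exp\sqrt{2\log(1/\theta)\log n}$, which exceeds every power of $\log n$. Below it, the ranking is no better than chance. This covers the whole sparse regime, and many networks whose communities are easy to recover by other means.
- Above the critical degree, success and failure alternate. For example, the ranking is consistent at $d=n^{0.4}$ and $d=n^{0.6}$, but not at $d=n^{0.5}$.
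- For $d\ge\log^5 n$, the obstruction applies to every score that rewards earlier hitting. It disappears when the early steps of the walk are discarded.

Section 2 describes the score and the mechanism behind the threshold. Section 3 states the results, and Section 4 concludes. Complete proofs follow in the Supplementary Material.

## 2. Methodology

### 2.1. Closeness from the first hitting time

Let $A$ be the adjacency matrix, $d_i$ the degrees, $\hat D=\mathrm{diag}(d_i)$, and $P=\hat D^{-1}A$. Rows of isolated nodes are zero. For a set $S$ of seeds, let $h$ be the first time the walk is in $S$. We write $\mathrm P_i$ and $\mathrm E_i$ for the walk started at $i$ on a given network, and $\mathbb P$ for the law of the network. Fix $\gamma>0$, put $\alpha=e^{-\gamma}$, and define
$$F(i)=\mathrm E_i\,\alpha^{h},\qquad \alpha^\infty=0 .$$
The community of the seeds is estimated by a set $\{i:F(i)>x\}$.

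Let $\hat W=(I-\alpha P)^{-1}$, and let $\hat M=(\hat W+\hat W^T)/2$ be the SLIM. If $S=\{v\}$ and $v$ is not isolated, then
$$F(i)=\frac{\hat W_{iv}}{\hat W_{vv}},\qquad \hat W_{vi}=\frac{d_i}{d_v}\hat W_{iv},\qquad \hat M_{iv}=\frac12\Big(1+\frac{d_i}{d_v}\Big)\hat W_{iv}. \tag{2.1}$$
Personalized PageRank equals $(1-\alpha)\hat W_{vi}$. Dividing it by $d_i$ therefore gives the same ranking as $F$.

### 2.2. Motivation for the threshold

The following calculation is heuristic. Write $\hat W_{iv}=\sum_s\alpha^sP^s(i,v)$. On average, the $s$th term carries a community signal of relative size $\theta^s$, so short walks appear to give a strong contrast.

A typical node, however, has no short walk to $v$. Its first nonzero term occurs at its distance $k$ from $v$, and comes from about $\mu=d^k/n$ shortest paths. This term has relative noise $\mu^{-1/2}$, whereas all remaining signal is of order $\theta^k$. Decreasing weights cannot suppress the first term, so we need $\mu\theta^{2k}\to\infty$. Because $\mu\lesssim d$ and $k\approx\log n/\log d$, this requires $(\log d)^2\gtrsim2\log(1/\theta)\log n$.

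The ratio $(d\theta^2)^k/n$ is familiar from path counting (Massoulié (2014); Mossel, Neeman and Sly (2018)), where the path length is a tuning parameter. Here, the length is forced to be the graph distance.

## 3. Main Results

### 3.1. Model assumptions and notation

Fix $K\ge2$, a positive probability vector $\pi$, and a symmetric $K\times K$ matrix $B$ with positive entries. Assume that $T_{gg'}=B_{gg'}\pi_{g'}$ is a stochastic matrix, so that expected degrees are asymptotically equal. Let $\theta$ be the largest modulus of a nontrivial eigenvalue of $T$. Then $\theta<1$, and we assume $\theta>0$.

The seeds $S=\{1,\dots,m\}$ have label 1. The other labels $g_i$ are independent with law $\pi$, and $\mathcal C_g=\{i:g_i=g\}$. Given the labels, edges appear independently with probabilities $dB_{g_ig_j}/n$. Put
$$p=\frac mn,\qquad \lambda=\log\frac1p,\qquad \delta_s(g)=\frac{T^s(g,1)}{\pi_1}-1=O(\theta^s).$$
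**Throughout, $d\ge d_0>1$ for a constant $d_0$, and $pd\to0$.** The last assumption says that a typical node is not adjacent to a seed.

**Condition 1.** $\pi_g=1/K$ and $B_{gg'}=1-\theta+K\theta\,1\{g=g'\}$.

This is the model with within- and between-community probabilities $a/n>b/n$, where $\theta=(a-b)/(a+(K-1)b)$. It gives $\delta_s(g)=\theta^s(K1\{g=1\}-1)$.

We call a score $f$ *consistent* if its misclassification rate at the best cutoff,
$$L(f)=n^{-1}\min_x\big|\{i:f(i)>x\}\,\triangle\,\mathcal C_1\big|,$$
tends to zero in probability. *Test nodes* are a fixed number of non-seed nodes with prescribed labels. We call $f$ *blind* if, for any number of test nodes, changing their labels changes the law of their ordering by $f$ (including ties) by $o(1)$ in total variation.

### 3.2. Main result

#### 3.2.1. The phase transition

**Theorem 1.** *Fix $\gamma>0$.*

*(i) If $\limsup\,(\log d)^2/\log(n/m)<2\log(1/\theta)$, then $F$ is blind.*

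*(ii) Under Condition 1, $F$ is consistent if and only if there are integers $k=k_n$ such that*
$$pd^{\,k-1}\to0\qquad\text{and}\qquad p(d\theta^2)^k\to\infty. \tag{3.1}$$

The result is easiest to read for one seed.

**Corollary 1.** *Assume Condition 1 and $m=1$.*

*(a) If $d=n^\eta$ with $\eta\in(0,1)$ fixed, then $F$ is consistent if and only if $1/\eta$ is not an integer.*

*(b) Consider sequences with $(\log d)^2\sim2\kappa\log(1/\theta)\log n$. If $\kappa<1$, then $F$ is blind along all of them. If $\kappa>1$, then $F$ is consistent along some of them and blind along others.*

**Remark 1.** Theorem 1 does not conflict with the spectral consistency results of Jing et al. (2022). Eigenvectors can use the rare, large entries belonging to nearby pairs. A ranking depends on the typical entries.

#### 3.2.2. The law of a typical entry

An integer sequence $k$ is *admissible* if $\liminf pd^k>0$ and $pd^{k-1}\to0$. When $d\to\infty$, every subsequence has a further subsequence with an admissible $k$. Put
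$$\mu=pd^k,\qquad \rho=\mu\theta^{2k}.$$

**Theorem 2.** *Fix $\gamma>0$. Suppose that $\lambda\le d^{1/5}$, $k$ is admissible, $\mu\to\mu_0\in(0,\infty]$, and $1+\delta_k(g)\to v_g$ for each $g$. Then, at test nodes,*
$$F(i)=p\alpha^k\Big(\frac1{1-\alpha}+\sum_{s\ge k}\alpha^{s-k}\delta_s(g_i)+\frac{Z_i}{\sqrt\mu}\Big),$$
*where the $Z_i$ converge jointly in law to independent variables. For $g_i=g$, the limit is $N(0,v_g)$ if $\mu_0=\infty$, and $(\mathrm{Poisson}(\mu_0v_g)-\mu_0v_g)/\sqrt{\mu_0}$ otherwise. If $m=1$, the same statement holds for the SLIM entries $\hat M_{i1}$.*

**Remark 2.** Under these assumptions and Condition 1, with $\mu\to\infty$ and $g_i=1\ne g_j$, Theorem 2 gives the shape of the transition:
$$\mathbb P\big(F(i)>F(j)\big)=\Phi\Big(\frac{K\sqrt{\rho/2}}{1-\alpha\theta}\Big)+o(1),$$
where $\Phi$ is the standard normal distribution function.

#### 3.2.3. Other transformations of the hitting time

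Write $i\prec j$ if $\mathrm P_i(h\le t)\ge\mathrm P_j(h\le t)$ for all $t$, with strict inequality for all $t\ge k$. In that case, $\mathrm E_iw(h)\ge\mathrm E_jw(h)$ for every nonincreasing function $w$.

**Theorem 3.** *Assume Condition 1 and $d\ge\log^5n$. Let $k$ be admissible, and let $i,j$ be test nodes with $g_i=1\ne g_j$.*

*(a) If $\rho\to\infty$, then $\mathbb P(i\prec j)\to1$.*

*(b) If $\rho$ is bounded, then $\liminf\mathbb P(j\prec i)>0$. No score $\mathrm E_\cdot w(h)$ with $w$ nonincreasing is then consistent, even if $w$ is chosen after seeing the network.*

*(c) If $\rho\to0$ and $\mu\to\infty$, then $\mathbb P(i\prec j)$ and $\mathbb P(j\prec i)$ both tend to $1/2$.*

*(d) With $Z_i$ defined by the formula in Theorem 2,*
$$\mathrm E_jh-\mathrm E_ih=\frac{K\theta^k}{1-\theta}+\frac{Z_i-Z_j+o_P(1)}{\sqrt\mu}.$$

Part (b) covers every choice of $\gamma=\gamma_n$, every truncation of the hitting time, and the mean hitting time.

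#### 3.2.4. Discarding the early steps

Jing et al. (2022) also motivated the SLIM by the individual powers of $P$. A suitable power works in much sparser networks than $F$ does.

**Theorem 4.** *Assume Condition 1 and $\log(n/m)=o(d\log d)$. Let $t=\lceil2\lambda/\log d\rceil$. Then the score $P^t1_S$ is consistent.*

**Remark 3.** For one seed, the condition is $d\gg\log n/\log\log n$. This includes disconnected networks, and no regularization is used. The idea of using late powers is not new; see Li, Chien and Milenkovic (2019) and Becchetti et al. (2020). Theorem 4 measures how much is lost by favoring early hitting.

## 4. Conclusion and Discussion

In the symmetric SBM, exponentially transformed hitting times separate the community of the seeds exactly in the windows (3.1). These windows begin far above the sparse regime. The cause is the random number of shortest paths to the seeds.

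Several questions remain. The restriction $d\ge\log^5n$ in Theorem 3 is likely unnecessary for the negative conclusion, but below it we have treated only the exponential transformation with fixed $\gamma$. We do not claim that the condition in Theorem 4 is sharp. Finally, unequal expected degrees make the weights of the shortest paths heterogeneous, so the degree-corrected model requires a separate analysis.

## Supplementary Material

### S1. Preliminaries

We write "whp" for "with probability tending to one," and pass to subsequences freely. The constants $C,c$ depend only on $B,\pi,\gamma,d_0$. Let $\|x\|_q=(n^{-1}\sum_i|x_i|^q)^{1/q}$, let $\|\cdot\|$ be the operator norm, and put
$$\nu(x)=d_x\Big/\sum_yd_y,\qquad f_s=P^s1_S .$$
Functions of labels are also read as functions of nodes. Prescribing the labels of test nodes conditions on an event of probability bounded away from zero, so it preserves $O_P$ and $o_P$ bounds. We use three standard tools.

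**(E) Exchangeability.** Given the labels, the law of the network is invariant under label-preserving permutations. Suppose $x$ is built equivariantly from the network, the labels and $S$, and $\|x\|_1=O_P(\epsilon)$. By Markov's inequality, $x(i)=O_P(\epsilon)$ at a test node. If $x$ does not involve $S$, the average of $|x|$ over $S$ is also $O_P(\epsilon)$. The same holds for $o_P$.

**(N) Norm bound** (Le, Levina and Vershynin (2017, Theorem 1.1)). Whp, the following holds. If $A'$ is obtained by deleting the edges at any set of at most $10n/(d\max B)$ nodes, and has maximum degree at most $2d$, then $\|A'-\mathbb E(A\mid g)\|\le C\sqrt d$.

**(L) Local coupling.** Neighborhoods of finitely many nodes, of expected size $n^{o(1)}$, can be coupled whp with independent multitype Poisson branching trees. This is the usual binomial–Poisson coupling; see Mossel, Neeman and Sly (2015).

### S2. An expansion of the landing probabilities

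In Sections S2 and S3, assume
$$d\ge\log^4n,\qquad\lambda\le d^{1/5},\qquad k\text{ is admissible}. \tag{S.1}$$
Then $2\le k\le\lambda$, $d^{-1/2}=o(\mu^{-1/2})$, and $p+n^{-1/2}=o(d^{-1/2})$. By Chernoff's bound and (N), whp
$$|\mathcal C_g|=n\pi_g(1+o(d^{-1/2})),\qquad\max_x|d_x-d|\le d^{2/3},\qquad\|A-\mathbb E(A\mid g)\|\le C\sqrt d .$$
We work on this event. Applying the last bound to the vector $1$ gives $\|d_\cdot/d-1\|_2+\|n\nu-1\|_2\le Cd^{-1/2}$. By (E), $\nu(S)=p(1+O_P(d^{-1/2}))$.

Define $\bar Px(i)=\sum_gT_{g_ig}\,\mathrm{avg}_{\mathcal C_g}x$ and $H=P-\bar P$. Since $H=\hat D^{-1}(A-d\bar P)+(d\hat D^{-1}-I)\bar P$, we have
$$\|\bar Px\|_\infty\le C\|x\|_1,\qquad H1=0,\qquad\|H\|\le Cd^{-1/2}. \tag{S.2}$$
The matrix $P$ is self-adjoint in $L^2(\nu)$. By Weyl's inequality, its norm on functions of mean zero is at most $\theta+o(1)$. Fix $\theta<\theta_0<\theta_1<1$.

**Lemma 1.** *We have $\sup_{s\ge1}\theta_1^{-s}\|\bar Pf_{s-1}-\nu(S)(1+\delta_s)\|_\infty=O_P(pd^{-1/2})$.*

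*Proof.* Fix $g$, and put $\chi=1_{\mathcal C_g}/(|\mathcal C_g|\nu)$. By reversibility,
$$\mathrm{avg}_{\mathcal C_g}f_s=\sum_{v\in S}\nu(v)P^s\chi(v).$$
Let $z_s(x)=T^s(g_x,g)/\pi_g$ and $y_s=P^s\chi-z_s$. Then $\|y_0\|_2\le Cd^{-1/2}$ and
$$y_{s+1}=Py_s+H(z_s-1).$$
Both $\|H(z_s-1)\|_2$ and $|\nu(y_s)|=|1-\nu(z_s)|$ are at most $C\theta^sd^{-1/2}$. Contraction on functions of mean zero gives $\|y_s\|_2\le C\theta_0^sd^{-1/2}$.

By (E), the average of $\sum_s\theta_1^{-s}|y_s|$ over $S$ is $O_P(d^{-1/2})$. On $S$, reversibility of $T$ gives $z_s=1+\delta_s(g)$. The claim follows from $T\delta_{s-1}=\delta_s$. ∎

Let $\Gamma_t$ be the set of nodes at distance $t$ from $S$. Put $\Gamma=\Gamma_{k-1}$ and $V=\Gamma_0\cup\dots\cup\Gamma_{k-1}$. Let $\mathcal F_t$ be generated by the labels and the edges meeting $\Gamma_0\cup\dots\cup\Gamma_{t-1}$. It determines $\Gamma_t$, and the remaining edges are conditionally independent with their original probabilities.

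Since $kd^{-1/3}\to0$, a product of $t\le k$ degrees is $(1+o(1))d^t$. In particular, $|\Gamma_t|\le(1+o(1))md^t$ and $|V|\le Cn\mu/d$. Thus test nodes lie outside $V$ whp.

**Lemma 2.** *There is a function $\phi$, supported on $\Gamma$, such that $0\le\phi\le f_{k-1}$ and*
$$\|f_{k-1}-\phi\|_1=O_P(pk/d),\qquad\|\phi-d^{1-k}1_\Gamma\|_2=o_P\big(p\sqrt{d/\mu}\big).$$

*Proof.* Let $X$ be the walk started from $\nu(\cdot\mid S)$. Its law at time $t$ is $\nu f_t/\nu(S)$. Call a step from $\Gamma_t$ *regular* if it enters a node of $\Gamma_{t+1}$ having exactly one neighbor in $\Gamma_t$.

Let $Y_t$ count the edges inside $\Gamma_t$. Let $Y'_t=\sum_{x\in\Gamma_{t+1}}n_x(n_x-1)$, where $n_x$ counts the neighbors of $x$ in $\Gamma_t$. A path of regular steps is determined by its endpoint. Hence the probability that step $t+1$ is the first irregular one is at most
$$C\,\frac{|\Gamma_t|+Y_t+Y'_t}{md^{t+1}}.$$
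The three terms account for a step back, a step within the layer, and a step to a node with several parents. Given $\mathcal F_t$, on the event $|\Gamma_t|\le2md^t$, their contributions have means at most $C/d$, $Cpd^t$ and $Cpd^{t+1}$, respectively.

Because $pd^{k-2}\le1/d$, with probability $1-O_P(k/d)$ the first $k-2$ steps are regular and the next one enters $\Gamma$. Let $\nu\phi/\nu(S)$ be the law of $X_{k-1}$ restricted to this event. This proves the first bound.

Uniformly in $y\in\Gamma$, we have $\phi(y)=(1+o(1))d^{1-k}J(y)$, where $J(y)$ counts the retained paths ending at $y$. The first bound gives $\sum J=(1+o_P(1))md^{k-1}$. Also, $\sum J(J-1)\le Y'_{k-2}=o_P(md^{k-1})$, because $pd^{k-1}\to0$. Therefore,
$$\sum_\Gamma(J-1)^2=\sum J(J-1)-\sum J+|\Gamma|=o_P(md^{k-1}).$$
The second bound follows, since $d^{1-k}\sqrt{pd^{k-1}}=p\sqrt{d/\mu}$. ∎

For $i\notin V$, let $N_i$ count its neighbors in $\Gamma$, and put
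$$\mu_i=\mathbb E(N_i\mid\mathcal F_{k-1}),\qquad\xi_i=(N_i-\mu_i)/\sqrt\mu .$$
Lemma 2 and the Cauchy–Schwarz inequality give $\|f_{k-1}-d^{1-k}1_\Gamma\|_1=o_P(p)$. By Lemma 1,
$$\mu_i=(1+o(d^{-1/2}))\,d\bar P1_\Gamma(i)=\mu\,(1+\delta_k(g_i)+o_P(1)),$$
where $1+\delta_k\ge\min B>0$. Given $\mathcal F_{k-1}$, the $N_i$ are independent sums of independent Bernoulli variables with vanishing means. Thus the $\xi_i$ have the joint limits stated for the $Z_i$ in Theorem 2.

Next, $H1_\Gamma(i)=N_i/d_i-\bar P1_\Gamma(i)$, and $d_i=d+O_P(\sqrt d)$ at a test node. Lemma 2, (S.2) and (E) give
$$H\phi(i)=\frac p{\sqrt\mu}(\xi_i+o_P(1)),\qquad\|H^j\phi\|_2\le\frac{Cp}{\sqrt\mu}\Big(\frac C{\sqrt d}\Big)^{j-1}\ \text{ for all }j\ge1\text{, whp}. \tag{S.3}$$

Now modify the walk so that, on each arrival in $S$, it is relocated according to $\nu(\cdot\mid S)$. This leaves $h$ unchanged. The new transition operator is $P^\star=\mathcal EP\mathcal E$, where $\mathcal E$ is the orthogonal projection in $L^2(\nu)$ that averages over $S$. Put $f^\star_s=(P^\star)^s1_S$.

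**Lemma 3.** *Let $\omega=1+d^{-1/4}$. At a test node, $f_s^\star(i)=0$ for all $s<k$ whp, and*
$$\sum_{s\ge k}\omega^s\big|f^\star_s(i)-\nu(S)(1+\delta_s(g_i))-H^{s-k+1}\phi(i)\big|=O_P\big(p\theta_1^kd^{-1/2}+pd^{-3/5}\big).$$

*Proof.* The first claim holds because $i\notin V$. By (E), it suffices to prove the second in $\|\cdot\|_1$.

Choose $t_0=O(\lambda)$ with $t_0\ge2k$ and $\theta_1^{t_0}\le p^2$. Then $\omega^{t_0}\le2$. For $s>t_0$, each of $f_s^\star-\nu(S)$, $\nu(S)\delta_s$ and $H^{s-k+1}\phi$ has norm $O(\theta_1^s)$. These times contribute $O(p^2)=o(p/d)$.

For $s\le t_0$, we first replace $f^\star_s$ by $f_s$. The walk $X$ is in $S$ at time one with probability $O_P(p)$. At any time $t\ge2$, this probability is
$$\frac{\langle P1_S,P^{t-2}P1_S\rangle_\nu}{\nu(S)}\le\frac{C\|P1_S\|_2^2}{p}\le\frac Cd. \tag{S.4}$$
The two walks agree until they return to $S$. Hence $\sum_{s\le t_0}\|f_s^\star-f_s\|_1=O_P(p\lambda^2/d)$.

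Put $j=s-k+1$ and $\phi_j=P^j\phi$. Since $P$ contracts $L^1(\nu)$, replacing $f_s$ by $\phi_j$ costs $O_P(pk/d)$ per time, uniformly in $s$. Write
$$\phi_j=\bar P\phi_{j-1}+r_j,\qquad r_j=H\phi_{j-1}.$$
By Lemma 1 and (S.2), uniformly in $s$ and in the supremum norm,
$$\bar P\phi_{j-1}=\nu(S)(1+\delta_s)+O_P(p\theta_1^sd^{-1/2}+pk/d).$$
Because $H1=0$, it follows that
$$\|r_{j+1}-Hr_j\|_2=\|H\bar P\phi_{j-1}\|_2=O_P\big(pd^{-1/2}(\theta_1^s+k/d)\big).$$
Using $r_1=H\phi$ and $\|H\|\le1/2$, we obtain
$$\sum_{s=k}^{t_0}\|r_j-H^j\phi\|_2=O_P\big(pd^{-1/2}(\theta_1^k+\lambda^2/d)\big).$$
Adding the errors proves the lemma, since $\lambda^2/d\le d^{-3/5}$. ∎

Combining Lemma 3 with (S.3) gives
$$\sum_{s\ge k}\omega^s\Big|f^\star_s(i)-\nu(S)(1+\delta_s(g_i))-1\{s=k\}\frac{p\,\xi_i}{\sqrt\mu}\Big|=o_P\Big(\frac p{\sqrt\mu}\Big). \tag{S.5}$$

### S3. From landing probabilities to hitting times

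Let $e_u$ be the probability that $X_1,\dots,X_u\notin S$, with $e_0=1$. Decomposing the modified walk at its last visit to $S$ gives
$$\mathrm P_i(h\le t)=\sum_{s\le t}f_s^\star(i)\,e_{t-s}. \tag{S.6}$$

**Proof of Theorem 2 under (S.1).** By (S.6),
$$F(i)=c_n\sum_s\alpha^sf^\star_s(i),\qquad c_n=(1-\alpha)\sum_u\alpha^ue_u .$$
By (S.4), $c_n=1-O_P(1/d)$. Thus (S.5) gives the stated formula with $Z_i=\xi_i+o_P(1)$. For $m=1$, we have $\hat W_{11}=1/c_n$. Then (2.1) gives $\hat M_{i1}=F(i)(1+O_P(d^{-1/2}))$, which changes $Z_i$ by $o_P(1)$. ∎

**Proof of Theorem 3.** The assumptions imply (S.1). Whp every node has at most $d^{2/3}$ neighbors in $S$, so $e_{u+1}\ge(1-2d^{-1/3})e_u$. Hence $1\le e_{t-s}/e_{t-k}\le\omega^{s-k}$ for $k\le s\le t$. By (S.5) and (S.6), uniformly over all $t\ge k$,
$$\frac{\sqrt\mu}{p\,e_{t-k}}\big\{\mathrm P_i(h\le t)-\mathrm P_j(h\le t)\big\}=\xi_i-\xi_j+b_t\sqrt\rho+o_P(1),$$
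where $K-o_P(1)\le b_t\le K/(1-\theta)+o_P(1)$. For $t<k$, both probabilities vanish whp.

The variable $\xi_i-\xi_j$ is tight, and each of its subsequential limits is unbounded below. In case (c), its limit is $N(0,2)$. This proves the probability statements in (a)–(c).

A pair with $g_i=1\ne g_j$ and $j\prec i$ contains a misclassified node for every nonincreasing $w$ and every cutoff. In case (b), the expected fraction of such pairs is bounded below, which excludes consistency.

For (d), sum the differences in (S.6) over $t$, and use Kac's formula $\sum_ue_u=1/\nu(S)$. This gives
$$\mathrm E_jh-\mathrm E_ih=\nu(S)^{-1}\sum_s\big(f^\star_s(i)-f^\star_s(j)\big),$$
and (S.5) applies. ∎

When $\mu$ is bounded, the limit in Theorem 2 has atoms. To prove blindness, we must find how the resulting ties are broken.

**Lemma 4.** *If (S.1) holds, $\mu\to\mu_0<\infty$, and $d\theta^{2k}\to0$, then $F$ is blind.*

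*Proof.* Here $k\to\infty$, $d=n^{o(1)}$, and $\sum_{s\ge k}|\delta_s|=o(d^{-1/2})$. By Lemma 3 and (S.3), the test nodes are ordered according to
$$Y_i=f_k(i)/p+\alpha H^2\phi(i)/p+o_P(d^{-1/2}).$$
We have $Y_i=N_i/\mu+o_P(1)$, and the $N_i$ tend to independent $\mathrm{Poisson}(\mu_0)$ variables, whatever the labels. It remains to compare nodes with equal $N_i$.

*Case $N_i=0$.* Then $f_k(i)=0$. By Lemma 2, (S.2) and (E),
$$H^2\phi(i)=(p/\mu)Hx(i)+o_P(pd^{-1/2}),\qquad x=dH1_\Gamma .$$
There are $O_P(n/d)$ edges inside $V$, so $\|x1_V\|_1=O_P(1/d)$. Since $i$ has no neighbor in $V$, this part contributes $O_P(1/d)$ to $Hx(i)$.

Outside $V$, we have $x_j=N_j-\mu_j$, up to a vector of $\|\cdot\|_2$ norm $o_P(1)$. The community averages of $N_j-\mu_j$ are $O_P(n^{-1/2})$. Hence
$$\sqrt d\,Y_i=\frac{\alpha}{\mu\sqrt d}\sum_{j\notin V}A_{ij}(N_j-\mu_j)+o_P(1).$$
Given $\mathcal F_k$, Lyapunov's theorem gives independent $N(0,\alpha^2/\mu_0)$ limits.

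*Case $N_i\ge1$.* For $y\in\Gamma$, define the $\mathcal F_{k-1}$-measurable variable
$$\sigma(y)=\sqrt{d/k}\,\big(d^{k-2}d_yf_{k-1}(y)-1\big).$$
Since $f_k(i)=d_i^{-1}\sum_{y\in\Gamma}A_{iy}f_{k-1}(y)$ and $H^2\phi(i)=O_P(pd^{-1/2})$,
$$\sqrt{d/k}\,(\mu Y_i-N_i)=\sum_{y\in\Gamma}A_{iy}\sigma(y)+o_P(1).$$

We claim that the empirical law of $(g_y,\sigma(y))$ on $\Gamma$ tends in probability to $\pi\otimes N(0,1)$. By Lemma 2 and its proof, $X_{k-1}$ is asymptotically uniform on $\Gamma$, and all $k-1$ steps are regular whp. On that event,
$$d^{k-2}d_yf_{k-1}(y)=\prod_{t=1}^{k-2}\frac d{d_{X_t}}\qquad\text{at }y=X_{k-1}.$$
Run two independent walks, exposing the network only along their paths. Since $k/d+k^2d^2/n+kdp\to0$, the degrees they encounter can be coupled whp with independent $1+\mathrm{Poisson}(d)$ variables. These are independent of the labels encountered, which follow two independent $T$-chains. The central limit theorem and a second-moment argument prove the claim.

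Given $\mathcal F_{k-1}$ and $N_i=q$, the neighbors of $i$ in $\Gamma$ are asymptotically independent draws, with weights depending only on labels. The sum above therefore tends to $N(0,q)$, independently over test nodes.

In both cases, ties are broken by independent continuous variables whose laws do not involve the labels. ∎

### S4. Removing the assumption $d\ge\log^4n$

We show that Theorem 2 and Lemma 4 hold without the first assumption in (S.1). Suppose $d<\log^4n$. Consider a second model with the same $d$, and with
$$n'=\lfloor\exp(d^{1/4})\rfloor\le n,\qquad m'=\lceil pn'\rceil .$$
It satisfies (S.1), and its seed fraction is $p(1+O(e^{-d^{1/4}/2}))$.

Choose $t_1=O(\lambda)$ with $\alpha^{t_1}\le p^3\alpha^k$. Up to an error $p^3\alpha^k=o(p\alpha^k/d)$, the value $F(i)$ is determined by the neighborhood of radius $t_1$. This neighborhood has expected size $\exp(O(d^{1/5}\log d))=(n')^{o(1)}$.

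By (L), with seeds treated as an additional type, the neighborhoods of the test nodes in the two models can be coupled to agree whp. The truncation error is negligible on every scale used in Section S3, so both conclusions transfer. When $m=1$, the assumption $\lambda\le d^{1/5}$ already implies (S.1). This completes the proof of Theorem 2. ∎

### S5. Sparser networks

**Proposition 1.** *If $d\le\lambda^5$, then $F$ is blind.*

Degrees need not concentrate in this range, so we use a different argument. Changing a label barely changes the scores, and near ties between scores are unlikely.

Put $\varepsilon=\lambda^{-6}=o(1/d)$. Write $u\simeq u'$ if $u=u'=0$ or $|\log(u/u')|\le2\varepsilon$. Let $\mathrm Q_x$ be the law of the walk from $x$, stopped at $h$ and reweighted by $\alpha^h/F(x)$. Set $\mathrm Q_x=0$ if $F(x)=0$.

Suppose two networks differ only in edges with both ends in a set $M$. Paths avoiding $M$ have the same weight in both, so
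$$F(x)\{1-\mathrm Q_x(\text{visit }M)\}=F'(x)\{1-\mathrm Q'_x(\text{visit }M)\}. \tag{S.7}$$
If both visit probabilities are at most $\varepsilon$, then $F(x)\simeq F'(x)$.

**Lemma 5.** *For a given non-seed node $x$, whp the $\mathrm Q_x$-expectation of $h+1$ is at most $\lambda^4$.*

*Proof.* A breadth-first search that has seen $o(n)$ nodes dominates a supercritical branching process. From any nonempty layer, it has probability at least $c$ of reaching a layer of $\min(p^{-3/2},n^{3/4})$ nodes within $C\lambda$ generations. Whp, it therefore either dies or reaches that size within $\lambda^{3/2}/3$ generations.

If $p\ge n^{-1/2}$, a search from $x$ that reaches this size meets $S$ by the next generation whp. Otherwise, it is whp joined to the corresponding search from $S$, unless that search dies. Thus whp the distance from $x$ to $S$ is infinite or at most $\lambda^{3/2}$.

By Markov's inequality for the size of a ball, all degrees within this distance are whp at most $(Cd)^{\lambda^{3/2}+1}$. Following a shortest path shows that $F(x)=0$ or $\log(1/F(x))=O(\lambda^3\log\lambda)$. Finally, $\mathrm Q_x(e^{\gamma h})\le1/F(x)$, and Jensen's inequality applies. ∎

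The next lemma uses the percolation representation of label propagation on trees, as in Evans et al. (2000).

**Lemma 6.** *Two models that differ in the prescribed label of one test node $i$ can be coupled so that, whp, $F(x)\simeq F'(x)$ at every test node $x$.*

*Proof.* Let $b_0=\min B$. Write the network as $G=G_0\cup G_1$, with the two parts independent given the labels. Here $G_0$ has edge probability $db_0/n$, and $G_1$ has edge probabilities $d(B_{gg'}-b_0)/(n-db_0)$. Given $G$ and the labels, its edges belong to $G_1$ independently, with probabilities at most a constant $\beta<1$.

Let $r=\lceil\sqrt\lambda\rceil$. The $G$-ball of radius $r+1$ about $i$ has expected size $p^{-o(1)}$. Whp it is a tree with at most $p^{-1/10}$ nodes, and contains no seed or other test node.

Explore $G_1$ from $i$ to depth $r$. By (L), the shape of the resulting tree is asymptotically that of a $\mathrm{Poisson}(d(1-b_0))$ tree, whatever the label of $i$. Given the exploration, the unprescribed labels outside the tree are independent with law $\pi+O(dp^{-1/10}/n)$. Their joint law is within $O(dp^{-1/10}n^{-1/2})=o(1)$ of the product law in total variation.

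We can therefore couple the models so that whp they share $G_0$, the tree, and all labels and $G_1$-edges outside it. The remaining $G_1$-edges, at the nodes of depth $r$, are drawn independently in the two models. Let $M_1$ be the set of nodes at $G_1$-distance $r$ or $r+1$ from $i$, and define $M_1'$ likewise in the second model. Then (S.7) applies with $M=M_1\cup M_1'$.

Given $G$ and its labels, when the ball is a tree, each node lies in $M_1$ with probability at most $\beta^r$. Given the entire first model, each node lies in $M_1'\setminus M_1$ with probability at most $Cdp^{-1/10}/n\le p^{1/2}$ on the coupling event. By Lemma 5,
$$\mathrm Q_x(\text{visit }M)=O_P\big(\lambda^4(\beta^r+p^{1/2})\big)=o_P(\varepsilon).$$
The same argument applies to $\mathrm Q'_x$. ∎

**Lemma 7.** *Add an edge between nonadjacent non-seed nodes $u,y$ of any network, and use primes for the new network. For some $\kappa\in[(1-\alpha)/d'_u,1]$,*
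$$F'(u)\le(1-\kappa)F(u)+\kappa\alpha F(y).$$

*Proof.* Let $\mathcal L=\hat D-\alpha A$. Off $S$, we have $\mathcal LF=\mathcal L'F'=0$. Put $\psi(z)=\mathrm E'_z(\alpha^{h_u};h_u<h)$, where $h_u$ is the hitting time of $u$. Then $\psi=0$ on $S$, $\mathcal L'\psi=0$ off $S\cup\{u\}$, and
$$\ell:=\mathcal L'\psi(u)=\sum_zA'_{uz}(1-\alpha\psi(z)).$$
Since $F'-F$ vanishes on $S$ and $\mathcal L'$ is symmetric,
$$\ell\{F'(u)-F(u)\}=-\psi^T(\mathcal L'-\mathcal L)F=-(1-\alpha\psi(y))F(u)+(\alpha-\psi(y))F(y).$$
Take $\kappa=(1-\alpha\psi(y))/\ell$, and use $\alpha-\psi(y)\le\alpha(1-\alpha\psi(y))$. ∎

Call test nodes $i,j$ *nearly tied* if their scores are positive and $|\log(F(i)/F(j))|\le4\varepsilon$. We exclude this by the antichain method of Erdős (1945).

**Lemma 8.** *The probability that two given test nodes are nearly tied tends to zero.*

*Proof.* We may assume that $d\to\infty$ or that $d$ is bounded. Let $U$ be the set of nodes at distance $R$ from $i$. Take $R=0$ in the first case, and a large constant $R$ in the second. For every fixed $z$,
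$$\mathbb P(F(i)>0,\ d|U|\le z)\to0,$$
where in the second case $n\to\infty$ is followed by $R\to\infty$. Indeed, a supercritical branching process dies out or grows without bound, and whp no seed is within distance $R$. We henceforth work on $\{d|U|>z\}$.

*Adding edges.* Condition on the labels and the exploration to depth $R$. The edges from $U$ to unexplored nodes are independent, with total mean $\Lambda\ge cz$. Fix $q$, and draw $q$ independent such pairs $(u_b,y_b)$, proportionally to their edge probabilities. For $I\subset\{1,\dots,q\}$, let $G_I$ be the network with the pairs indexed by $I$ added, and let $F_I$ be its score. Whp these pairs are new edges, and the $y_b$ are distinct non-seeds.

Adding one pair gives a law with density $Y/\Lambda$, where $Y$ counts the edges in question. Hence the law of $G_I$ is within $Cq/\sqrt z$ of that of $G$ in total variation. Its density is at most $(Y/\Lambda)^{|I|}$, which is uniformly integrable. Events holding whp for $G$ therefore also hold whp for $G_I$.

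*Other scores barely change.* Whp, for all $I$ and all $b\notin I$,
$$F_I(j)\simeq F(j),\qquad F_I(y_b)\simeq F(y_b). \tag{S.8}$$
To see this, let $x=j$ or $x=y_b$, and apply (S.7) with $M=\{u_a,y_a:a\in I\}$. Since $d\le\log^5n$, all balls of radius $R+1$ have size $n^{o(1)}$ whp. Lemma 5 and the exchangeability of $i$ show that the $\mathrm Q_x$-probability of coming within distance $R+1$ of $i$ is at most $n^{-1/2}$ whp. This holds in both $G$ and $G_I$. In $G_I$, that ball contains $M$. In $G$, it contains the $u_a$, and each $y_a$ equals any given node with conditional probability at most $C/n$. Both visit probabilities are thus $o_P(\varepsilon)$.

*Many edges lower the score of $i$.* If $d\to\infty$, let $J=\{b:F(y_b)\le F(j)\}$. If $d$ is bounded, let $J=\{b:y_b\text{ is isolated in }G\}$. In both cases, $|J|\to\infty$ in probability as $n\to\infty$ and then $q\to\infty$. In the first case, exchangeability shows that the fraction of nodes with score at most $F(j)$ is below $\eta$ with probability at most $C\eta$. In the second, a positive fraction of nodes is isolated.

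We claim that, whp, $i,j$ cannot be nearly tied in both $G_I$ and $G_{I'}$ when $I\subsetneq I'$ and $I'\setminus I\subset J$. By (S.8), a near tie forces the score of $i$ into $[xe^{-6\varepsilon},xe^{6\varepsilon}]$, where $x=F(j)>0$. Add the edges of $I'\setminus I$ one at a time.

If $d\to\infty$, the degree of $i$ stays below $3d$ whp. By Lemma 7 and (S.8), each addition takes a score at most $xe^{6\varepsilon}$ to a score at most
$$xe^{6\varepsilon}\Big(1-\frac{(1-\alpha)^2}{3d}\Big)<xe^{-6\varepsilon}.$$

If $d$ is bounded, let $\Delta=O_P(1)$ bound the degrees within distance $R$ of $i$ in all the $G_I$. By Lemma 7, attaching an isolated node to $u\in U$ multiplies $F(u)$ by at most $1-(1-\alpha)/\Delta$. In the identity
$$F(i)=\mathrm E_i(\alpha^h;h<h_u)+\mathrm E_i(\alpha^{h_u};h_u<h)\,F(u),$$
both expectations are unchanged. The second term is at least $(\alpha/\Delta)^{2R}F(i)$, as one sees by walking from $i$ to $u$ and back. Each addition thus lowers $F(i)$ by a relative amount bounded away from zero in probability. The claim follows.

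*Conclusion.* For each fixed $I\setminus J$, the sets $I\cap J$ giving a near tie form an antichain. By Sperner's theorem, at most a fraction $\min(1,|J|^{-1/2})$ of all sets $I$ give a near tie. Averaging over $I$,
$$\mathbb P(\text{near tie},\ d|U|>z)\le\mathbb E\big[\min(1,|J|^{-1/2});\,d|U|>z\big]+\frac{Cq}{\sqrt z}+o(1).$$
Let $n$, $R$ (in the bounded case), $z$ and $q$ tend to infinity, in that order. ∎

**Proof of Proposition 1.** Under the coupling of Lemma 6, whp zero scores remain zero, and the order of two positive scores changes only if they are nearly tied. By Lemma 8, the ordering is unchanged whp. Change the prescribed labels one at a time. ∎

### S6. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1(i).** Along a subsequence with $d\le\lambda^5$, apply Proposition 1. Otherwise, we may assume that $\lambda\le d^{1/5}$, $k$ is admissible, and $\mu$ converges in $(0,\infty]$. Since $k\ge\lambda/\log d-o(1)$, the hypothesis gives
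$$\log(d\theta^{2k})\le\log d-\frac{2\lambda\log(1/\theta)}{\log d}+o(1)\to-\infty .$$
If $\mu$ is bounded, apply Lemma 4 and Section S4. If $\mu\to\infty$, then $\sqrt\mu\,\theta^k\to0$ and all $v_g=1$. By Theorem 2, the limiting order is that of independent standard normal variables. ∎

**Proof of Theorem 1(ii).** Suppose (3.1) holds. Then $k$ is admissible and $d\theta^{2k}\to\infty$. Hence $k=O(\log d)$ and $\lambda=O(\log^2d)$, so Theorem 2 applies along subsequences. On the scale of the tight variables $Z_i$, the center for community 1 exceeds the other centers by $K\sqrt\rho/(1-\alpha\theta)\to\infty$. The midpoint cutoff has vanishing expected error.

Conversely, consistency implies $\mathbb P(F(i)>F(j))\to1$ when $g_i=1\ne g_j$. This is incompatible with blindness along any subsequence, so Proposition 1 forces $\lambda\le d^{1/5}$ eventually.

Let $k$ be the least integer with $pd^k\ge1$. If (3.1) fails for this $k$, then, along a subsequence, either $k-1$ or $k$ is admissible with bounded $\rho$. Theorem 2 then gives $\mathbb P(F(j)>F(i))\ge c>0$ along a further subsequence, a contradiction. ∎

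**Proof of Corollary 1.** Part (a) follows directly from (3.1), and the case $\kappa<1$ of (b) is Theorem 1(i). For $\kappa>1$, fix $u\in(0,1)$ and take
$$k=\Big\lceil\sqrt{\frac{\log n}{2\kappa\log(1/\theta)}}\,\Big\rceil,\qquad d=n^{1/(k-u)}.$$
Then $\mu=d^u$ and $\rho=d^{\,u-1/\kappa+o(1)}$. For $u>1/\kappa$, (3.1) holds. For $u<1/\kappa$, Theorem 2 gives blindness. ∎

### S7. Proof of Theorem 4

Here $d\to\infty$, $t=o(d)$, and $t=o(\lambda)$. In particular, $\theta^t=e^{-o(d)}$. Call a node *bad* if its degree lies outside $[d/2,2d]$. By Chernoff's bound, both the fraction and the $\nu$-mass of bad nodes are $O_P(e^{-cd})$. Let $P'$ be the restriction of $P$ to the other nodes.

By reversibility,
$$\|P^t1_S-(P')^t1_S\|_{L^1(\nu)}=\sum_{v\in S}\nu(v)\,\mathrm P_v(\text{visit a bad node by time }t).$$
The same sum over all nodes is at most $(t+1)\nu(\text{bad})$. By (E), the display is $O_P(pte^{-cd})=o_P(p\theta^t)$. It therefore suffices to study $P'$.

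By (N) and the calculation for (S.2), $P'$ is within $O_P(d^{-1/2})$ of the restriction of $\bar P$. Decompose $L^2(\nu)$ on the good nodes into functions of the label and their orthogonal complement. The first diagonal block of $P'$ consists of normalized edge counts between communities, and equals $T+O_P(e^{-cd}+p+n^{-1/2})$. The other blocks have norm $O_P(d^{-1/2})$.

The spectra of the diagonal blocks are separated. By the Schur complement formula, the off-diagonal blocks move the top $K$ eigenvalues by $O_P(1/d)$. The spectral expansion of $(P')^t1_S$ thus has three parts.

*The top eigenvalue.* It is at most one. Since $\|P'1-1\|_2=O_P(e^{-cd/2})$, its eigenvector is constant up to this error. By (E), its coefficient in $1_S$ is $O_P(p)$. This part is a constant plus $o_P(p\theta^t)$.

*The next $K-1$ eigenvalues.* They equal $\theta+O_P(1/d+n^{-1/2})=\theta+o_P(1/t)$. Let $\chi_1,\dots,\chi_{K-1}$ be an orthonormal basis of the centered functions in $L^2(\pi)$. Projecting and orthonormalizing gives an equivariant basis $u_a=\chi_a+o_P(1)$ of their spectral subspace. By (E), $\langle u_a,1_S\rangle_\nu=p(\chi_a(1)+o_P(1))$. Since $\sum_a\chi_a(1)\chi_a(g)=K1\{g=1\}-1$, this part is $p\theta^t(K1_{\mathcal C_1}-1)+o_P(p\theta^t)$.

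*The remaining eigenvalues.* They are at most $Cd^{-1/2}$ in modulus whp. This part has norm at most $C(Cd^{-1/2})^t\sqrt p\le C^{t+1}p^{3/2}=o(p\theta^t)$.

Consequently, for a random constant $x_n$,
$$\big\|P^t1_S-x_n-p\theta^t(K1_{\mathcal C_1}-1)\big\|_{L^1(\nu)}=o_P(p\theta^t).$$
The cutoff $x_n$ misclassifies $o_P(n)$ nodes. ∎

## References

Andersen, R., Chung, F. and Lang, K. (2006). Local graph partitioning using PageRank vectors. In *47th IEEE Symposium on Foundations of Computer Science*, 475–486.

Avrachenkov, K., Kadavankandy, A. and Litvak, N. (2018). Mean field analysis of personalized PageRank with implications for local graph clustering. *Journal of Statistical Physics* **173**, 895–916.

Becchetti, L., Clementi, A., Natale, E., Pasquale, F. and Trevisan, L. (2020). Find your place: Simple distributed algorithms for community detection. *SIAM Journal on Computing* **49**, 821–864.

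Chen, F., Zhang, Y. and Rohe, K. (2020). Targeted sampling from massive block model graphs with personalized PageRank. *Journal of the Royal Statistical Society, Series B* **82**, 99–126.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* **51**, 898–902.

Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J. (2000). Broadcasting on trees and the Ising model. *The Annals of Applied Probability* **10**, 410–433.

Hashimoto, T. B., Sun, Y. and Jaakkola, T. S. (2015). From random walks to distances on unweighted graphs. *arXiv:1511.00573*.

Jing, B.-Y., Li, T., Ying, N. and Yu, X. (2022). Community detection in sparse networks using the symmetrized Laplacian inverse matrix (SLIM). *Statistica Sinica* **32**, 1–22.

Kloumann, I. M., Ugander, J. and Kleinberg, J. (2017). Block models and personalized PageRank. *Proceedings of the National Academy of Sciences* **114**, 33–38.

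Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms* **51**, 538–561.

Li, P., Chien, E. and Milenkovic, O. (2019). Optimizing generalized PageRank methods for seed-expansion community detection. *Advances in Neural Information Processing Systems* **32**.

Löwe, M. and Terveer, S. (2024). Spectral properties of the stochastic block model and their application to hitting times of random walks. *arXiv:2401.07896*.

Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. In *46th ACM Symposium on Theory of Computing*, 694–703.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields* **162**, 431–461.

Mossel, E., Neeman, J. and Sly, A. (2018). A proof of the block model threshold conjecture. *Combinatorica* **38**, 665–708.

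Ottolini, A. (2024). Hitting times in the stochastic block model. *arXiv:2402.09624*.

von Luxburg, U., Radl, A. and Hein, M. (2014). Hitting and commute times in large random neighborhood graphs. *Journal of Machine Learning Research* **15**, 1751–1798.
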